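# Worst-case gap closure by Weak Flow Cover inequalities and their extensions in Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting planes for the Capacitated Facility Location Problem are usually ranked by the share of the integrality gap that they close. We ask which share is guaranteed when only $k$ facilities have a fixed cost. The Weak Flow Cover inequalities close the whole gap for $k=1$ and guarantee nothing for $k=2$. We extend them to groups of facilities, obtaining a relaxation with at most $2^k$ additional variables that is separated by at most $2^{k+1}$ minimum cuts. We prove that it always closes at least $1/\binom{k+1}{\lceil k/2\rceil}$ of the gap. For every $k\ge 2$ this is its exact worst case. The worst case does not improve if one adds all rank-one split cuts and all valid inequalities whose flow coefficients are integers bounded by any given constant, even with unit demands, constant capacities and metric costs. For two fixed costs, the worst-case share is one third.

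*Keywords:* Facility Location, Weak Flow Cover, valid inequalities, split cuts, worst-case analysis

## 1. Introduction

In the *Capacitated Facility Location Problem* (CFLP), the demands of some customers must be met by facilities of limited capacity. Each facility in use incurs a fixed cost, each unit shipped incurs a service cost, and the total cost is to be minimized.

Valid inequalities for the CFLP were developed by Leung and Magnanti (1989) and Aardal et al. (1995), and their separation by Aardal (1998). Avella et al. (2021) observed that a *Flow Cover* (FC) inequality can be weakened so that it involves the opening variable of a single facility. The resulting *Weak Flow Cover* (WFC) inequalities are separated by a minimum cut. On their groups of test instances, the cuts found in this way close on average between 48% and 87% of the gap.

Worst-case studies of cutting planes, such as Goemans (1995), generally compare ratios of bounds. For the CFLP, Kolliopoulos and Moysoglou (2016) show that several strengthened formulations have an unbounded integrality ratio, and An et al. (2017) give a relaxation with a constant ratio for metric costs. Faenza et al. (2018) study inequalities of bounded pitch for the minimum knapsack problem. Basu et al. (2011) show that split cuts can be arbitrarily weak for general sets with two integer variables. We know of no exact worst-case result for the share of the CFLP gap that is closed.

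A WFC inequality accounts for one opening decision. In this paper we ask what minimum cuts can guarantee when $k$ decisions interact. For $k=1$, the WFC inequalities close the whole gap. For larger $k$ we introduce the *Joint Weak Flow Cover* (JWFC) inequalities, whose worst-case share is as follows.

| Facilities with a fixed cost | 1 | 2 | 3 | 4 | 5 | $k\ge2$ |
|---|---|---|---|---|---|---|
| Worst-case share of the gap closed | 1 | 1/3 | 1/6 | 1/10 | 1/20 | $1/\binom{k+1}{\lceil k/2\rceil}$ |

Tight capacities improve the guarantee. If $k\ge2$ and at most $q$ of the $k$ facilities can be closed together, with $1\le q\le\lceil k/2\rceil$, the value becomes $1/\binom{k+1}{q}$.

The matching upper bound holds for a much larger class of cuts. Fix any $M$, and add all rank-one split cuts, all valid inequalities with integer flow coefficients in $[-M,M]$, and all valid inequalities that distinguish at most $M$ classes of customers. The worst case remains the same.

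Some of our tools have precedents. Splitting a fractional point into two parts by changing the bounds of the linear relaxation is the membership test of Bonami (2012) for the lift-and-project cuts of Balas et al. (1993). Our additional variables are the products used by Sherali and Adams (1990). The grid in our instances is adapted from the directed multicut example of Saks et al. (2004). Two related results, which we do not use, are the universality of three coupled transportation problems (De Loera and Onn, 2006) and the failure of bounded contractions to approximate multicommodity flows arbitrarily well (Chen and Tan, 2023).

The notation and the known inequalities are given in §2. In §3 we define the JWFC inequalities, separate them and prove the guarantee. In §4 we construct instances on which the guarantee is tight.

## 2. Problem formulation and known valid inequalities

### 2.1. Mathematical formulation

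Each facility $i\in I$ has a capacity $C_i>0$ and a fixed cost $F_i\ge0$. Each customer $j\in J$ has a demand $D_j>0$, and $Q_{ij}$ is the unit service cost. Sums are abbreviated as $C(S)$, $D(K)$ and $f(S,K)=\sum_{i\in S}\sum_{j\in K}f_{ij}$. We assume $C(I)\ge D(J)$. The problem is

$$\min\ \sum_{i\in I}F_iy_i+\sum_{i\in I}\sum_{j\in J}Q_{ij}f_{ij}$$

$$f(I,j)=D_j\qquad j\in J\tag{1}$$

$$f(i,J)\le C_iy_i\qquad i\in I\tag{2}$$

with $f\ge0$ and $y\in\{0,1\}^I$. Let $P$ be its linear relaxation, and let $\hat P$ consist of the points of $P$ that satisfy

$$f_{ij}\le D_jy_i\qquad i\in I,\ j\in J.\tag{3}$$

Let $z^*$ be the optimum and $z_{LP}$ the minimum cost over $\hat P$. When $z^*>z_{LP}$, a relaxation of value $z$ *closes the share* $(z-z_{LP})/(z^*-z_{LP})$ of the gap. Inequalities are always added to $\hat P$, as in Avella et al. (2021).

Throughout, $H$ is a set of $k\ge1$ facilities such that $F_i=0$ for $i\notin H$. The subsets of $H$ that can be closed form the family

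$$\mathcal X=\{X\subseteq H: C(I\setminus X)\ge D(J)\}.$$

For $q\ge 1$, the instance has *type* $(k,q)$ if $|X|\le q$ for all $X\in\mathcal X$. Taking $q=k$ imposes no restriction. We put

$$s=\min\{q,\lceil k/2\rceil\},\qquad N=N(k,q)=\binom{k+1}{s}.\tag{4}$$

We use the circulation theorem of Hoffman (1960) in the following form.

**Lemma 1.** *Let $l\le u$ and $b^-\le b^+$. There is $g\in\mathbb R^{I\times J}$ with $l\le g\le u$, $b_i^-\le g(i,J)\le b_i^+$ for $i\in I$, and $g(I,j)=d_j$ for $j\in J$, if and only if, for all $S\subseteq I$ and $K\subseteq J$,*

$$d(K)+l(S,J\setminus K)\le b^+(S)+u(I\setminus S,K),\tag{5}$$

$$b^-(S)+l(I\setminus S,K)\le d(K)+u(S,J\setminus K).\tag{6}$$

### 2.2. Known valid inequalities

Let $\lambda=C(S)-D(K)$. Using (1), the FC inequality, defined for $\lambda>0$, reads

$$f(I\setminus S,K)\ge\sum_{i\in S}(C_i-\lambda)^+(1-y_i).\tag{7}$$

The WFC inequality is defined for $h\in S$ and any $\lambda$:

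$$\mathrm{WFC}(S,K,h):\qquad f(I\setminus S,K)\ge\big(D(K)-C(S\setminus\{h\})\big)(1-y_h).\tag{8}$$

We also consider three broad classes of valid inequalities $\gamma f+\alpha y\ge\beta$.

- The inequality has *height at most $M$* if every $\gamma_{ij}$ is an integer in $[-M,M]$.
- It has *width at most $M$* if $J$ can be partitioned into at most $M$ classes so that $\gamma_{ij}$ depends only on $i$ and on the class of $j$.
- It is a *split cut* if, for some integral $(\mu,\mu_0)$, it holds at all points of $\hat P$ with $\mu y\le\mu_0$ or $\mu y\ge\mu_0+1$. Thus our split cuts always have rank one.

Height and width put no restriction on $\alpha$ and $\beta$. Inequalities (7) and (8) have width at most two. The Residual Capacity inequalities and the Submodular inequalities, including the Effective Capacity and Single Depot inequalities, have height one. So do the Combinatorial inequalities when demands are unit (see Aardal et al., 1995).

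## 3. Joint Weak Flow Cover inequalities

We first determine what the WFC inequalities achieve. We then extend them, give a separation algorithm and derive the lower bound.

### 3.1. One facility at a time

**Theorem 1.** *For every $h\in I$, the points of $P$ that satisfy all inequalities $\mathrm{WFC}(S,K,h)$ form the set $\operatorname{conv}\{(y,f)\in P:y_h\in\{0,1\}\}$. In particular, the WFC inequalities close the whole gap when $k=1$.*

*Proof.* On $P$, inequality (8) is trivial if $y_h=1$. If $y_h=0$, it follows from $f(S,K)\le C(S\setminus\{h\})$.

Conversely, let $(y,f)\in P$ satisfy these inequalities, with $\theta=1-y_h\in(0,1)$. Apply Lemma 1 with $l=0$, $u=f$, $d=\theta D$, $b_h^-=b_h^+=0$, and

$$b_i^-=f(i,J)-y_hC_i,\qquad b_i^+=\theta C_i\qquad(i\ne h).$$

Condition (5) follows from $\mathrm{WFC}(S\cup\{h\},K,h)$. With $S'=S\setminus\{h\}$, condition (6) follows from $f(S',K)\le y_hC(S')+\theta D(K)$. This holds because $f(S',K)$ is at most both $C(S')$ and $D(K)$.

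The flows $f^0=g/\theta$ and $f^1=(f-g)/y_h$ meet all demands within the capacities $C_i$, and $f^0$ does not use $h$. Set $y^0_h=0$ and $y_h^1=1$. For $i\ne h$ we have $f(i,J)/C_i\le y_i\le1$, so we can choose $y_i^t\in[f^t(i,J)/C_i,1]$, $t=0,1$, with $\theta y_i^0+y_hy_i^1=y_i$. This gives the required convex combination.

If $H=\{h\}$, the other opening variables of both points can be raised to one at no cost. Hence both points cost at least $z^*$. □

The WFC inequalities therefore describe the elementary lift-and-project closure of $P$. For $k=2$ they guarantee nothing, even together with the FC inequalities.

To see this, take one customer of demand $D\ge3$, zero service costs, and three facilities with capacities $(D-1,D,D)$ and fixed costs $(0,1,1)$. Then $z^*=1$ and $z_{LP}=1/D$. The point $y=(1,1/D,1/D)$, $f=(D-2,1,1)$ lies in $\hat P$ and satisfies (7) and (8). The share closed is thus at most $1/(D-1)$.

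### 3.2. Validity and relation with the WFC inequalities

For $X\in\mathcal X$, introduce a variable $p_X$ indicating that $X$ is the set of closed facilities in $H$. We require

$$p\ge0,\qquad\sum_{X\in\mathcal X}p_X=1,\qquad y_i=\sum_{X\not\ni i}p_X\quad(i\in H).\tag{9}$$

For $E\subseteq\mathcal X$ and $i\in I$, let

$$p(E)=\sum_{X\in E}p_X,\qquad y_i^E=\sum_{X\in E,\ X\not\ni i}p_X.$$

For $i\in H$ define

$$u^E_{ij}=\min\{f_{ij},D_jy_i^E\},\qquad l^E_{ij}=\max\{0,\ f_{ij}-D_j(y_i-y_i^E)\}.$$

For $i\notin H$ set $u^E_{ij}=f_{ij}$ and $l^E_{ij}=0$. The JWFC inequality is

$$\mathrm{JWFC}(S,K,E):\qquad u^E(I\setminus S,K)+\sum_{i\in S}C_iy_i^E\ \ge\ p(E)D(K)+l^E(S,J\setminus K).\tag{10}$$

It is equivalent to the system of linear inequalities obtained by selecting one argument in each minimum and each maximum.

For $h\in S\cap H$ and $E=\{X\in\mathcal X:h\in X\}$, we have $p(E)=1-y_h$, $y_h^E=0$ and $y_i^E\le1-y_h$. In this case (10) implies (8).

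**Theorem 2.** *Let $(y,p)$ satisfy (9) and let $E\subseteq\mathcal X$. Suppose that*

$$(y,f)=p(E)(y',f')+(1-p(E))(y'',f''),$$

*where both points on the right lie in $\hat P$ and $p(E)y'_i=y_i^E$ for $i\in H$. Then (10) holds for all $S$ and $K$. In particular, every feasible solution extends to a solution of (9) and of all JWFC inequalities.*

*Proof.* Let $g=p(E)f'$. Applying (3) to the two points gives $l^E\le g\le u^E$. Moreover, $g(i,J)\le C_iy_i^E$ for all $i$. Now (10) follows from

$$p(E)D(K)=g(I\setminus S,K)+g(S,J)-g(S,J\setminus K).$$

For a feasible solution, set $p_X=1$ for $X=\{i\in H:y_i=0\}$ and take both points equal to $(y,f)$. □

Only some families $E$ are needed. For $T\in\mathcal X$, let

$$\mathcal U_T=\{X\in\mathcal X:X\supseteq T\},\qquad\mathcal D_T=\{X\in\mathcal X:X\subseteq T\}.$$

The *joint relaxation* consists of $\hat P$, constraints (9), and inequalities (10) for $E=\mathcal U_T$ and $E=\mathcal X\setminus\mathcal D_T$, for all $T\in\mathcal X$.

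### 3.3. Separation algorithm for JWFC

**Theorem 3.** *Given $(y,f)\in\hat P$ and $p$ satisfying (9), the inequalities of the joint relaxation can be separated by $2|\mathcal X|\le2^{k+1}$ minimum cut computations.*

*Proof.* Fix $E$. By (3) and (9), $u^E\ge l^E$. The slack of (10) equals

$$(u^E-l^E)(I\setminus S,K)+\sum_{i\in S}\big(C_iy_i^E-l^E(i,J)\big)+\sum_{j\in K}\big(l^E(I,j)-p(E)D_j\big).$$

Give arc $(i,j)$ capacity $u^E_{ij}-l^E_{ij}$, and regard the terms of the two sums as node weights. A node of weight $w\ge0$ receives an arc of capacity $w$ from a source. A node of weight $w<0$ sends an arc of capacity $-w$ to a sink. Up to a constant, the slack is the capacity of the cut that places exactly $S\cup K$ with the sink. □

For fixed $q$ we have $|\mathcal X|=O(k^q)$, so the separation is then polynomial even when $k$ grows.

### 3.4. From minimum cuts to a lower bound

The next lemma extracts a feasible solution from a fractional point, leaving a remainder that still belongs to $\hat P$.

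**Lemma 2.** *Let $(y,f,p)$ belong to the joint relaxation, with $y_i=1$ for $i\notin H$. Let $T\in\mathcal X$ and $\theta\in(0,1)$ satisfy $\theta\le\min\{p(\mathcal U_T),p(\mathcal D_T)\}$. Then $(y,f)=\theta x^1+(1-\theta)x^2$ for some feasible solution $x^1$ and some $x^2\in\hat P$.*

*Proof.* Let $\chi_i=0$ for $i\in T$ and $\chi_i=1$ otherwise. By (9), $0\le y_i-\theta\chi_i\le1-\theta$ for all $i$. Put $t_{ij}=D_jy_i-f_{ij}\ge0$. Define $l_{ij}=(\theta D_j-t_{ij})^+$ for $i\in H\setminus T$, and $l_{ij}=0$ otherwise. Then $l\le f$.

It suffices to find $g$ with

$$l\le g\le f,\qquad g(I,j)=\theta D_j,\qquad f(i,J)-C_i(y_i-\theta\chi_i)\le g(i,J)\le\theta C_i\chi_i.$$

Indeed, $x^1=(\chi,g/\theta)$ is then feasible, and $x^2=(y-\theta\chi,f-g)/(1-\theta)$ lies in $P$. The point $x^2$ satisfies (3) for $i\in H$ because $g\ge l$, and for $i\notin H$ because of (1). The bounds on $g(i,J)$ are consistent by (2), so it remains to verify the conditions of Lemma 1.

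*Condition (6).* Let $R$ be the set of pairs in $(I\setminus S)\times K$ with $l_{ij}>0$. Write $D(R)$ and $t(R)$ for the sums of $D_j$ and $t_{ij}$ over these pairs. The condition reads

$$\sum_{i\in S}C_iy_i-f(S,K)+t(R)\ \ge\ \theta\,\big[C(S\setminus T)+D(R)-D(K)\big].\tag{11}$$

Take $E=\mathcal X\setminus\mathcal D_T$. Then $y_i^E=y_i-p(\mathcal D_T)$ for $i\notin T$, and $y_i^E\le y_i$ for $i\in T$. Bounding $u^E_{ij}$ by $D_jy_i^E$ on $R$ and by $f_{ij}$ elsewhere, we obtain

$$u^E(I\setminus S,K)\le D(K)-f(S,K)+t(R)-p(\mathcal D_T)D(R).$$

Since $l^E\ge0$, inequality (10) yields (11) with $p(\mathcal D_T)$ in place of $\theta$. The left-hand side of (11) is nonnegative and $\theta\le p(\mathcal D_T)$, so (11) holds.

*Condition (5).* We must show that

$$\theta D(K)\le\sum_{i\in S}\big(\theta C_i\chi_i-l(i,J\setminus K)\big)+\sum_{i\notin S}f(i,K).\tag{12}$$

Let $R_i=\{j\notin K:l_{ij}>0\}$. If $D(R_i)>C_i$, then $i\in H\setminus T$. Using $f(i,R_i)\le C_iy_i-f(i,K)$, we get

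$$\theta C_i-l(i,J\setminus K)\ge(y_i-\theta)\big(D(R_i)-C_i\big)+f(i,K)\ge f(i,K).$$

Removing such an $i$ from $S$ does not increase the right-hand side of (12). We may therefore assume $D(R_i)\le C_i$ for all $i\in S$. Rewrite (12) as

$$f(I\setminus S,K)+\sum_{i\in S}t(i,R_i)\ \ge\ \theta\Big[D(K)-\sum_{i\in S\setminus T}\big(C_i-D(R_i)\big)\Big].\tag{13}$$

Take $E=\mathcal U_T$. We have $u^E\le f$, $l^E\ge0$, and $l^E_{ij}\ge D_jy_i^E-t_{ij}$ for $j\in R_i$. By (10), the left-hand side of (13) is at least

$$p(E)D(K)-\sum_{i\in S}\big(C_i-D(R_i)\big)y_i^E.$$

Here $y_i^E=0$ for $i\in T$, and $y_i^E\le p(E)$ otherwise. This gives (13) with $p(E)$ in place of $\theta$. Its left-hand side is nonnegative and $\theta\le p(E)$, so (13) holds. □

We now show that a weight of $1/N$ can always be extracted.

**Lemma 3.** *In an instance of type $(k,q)$, for every probability vector $p$ on $\mathcal X$ there is $T\in\mathcal X$ with $p(\mathcal U_T)\ge1/N$ and $p(\mathcal D_T)\ge1/N$.*

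*Proof.* By de Bruijn et al. (1951), the subsets of $H$ can be partitioned into chains of the form $X_a\subset X_{a+1}\subset\dots\subset X_{k-a}$ with $|X_i|=i$. Delete all sets of size greater than $q$, discard empty chains, and extend $p$ by zero.

Give each remaining chain $\Gamma$ the weight $w_\Gamma=\min\{|\Gamma|,2\}$. Every such chain contains a set of size $s$. If it has at least two members, it also contains a set of size $s-1$. Hence

$$\sum_\Gamma w_\Gamma\le\binom ks+\binom k{s-1}=N,$$

and some chain satisfies $p(\Gamma)\ge w_\Gamma/N$.

If $|\Gamma|=1$, let $T$ be its member. Otherwise, let $T$ be the first member at which the cumulative mass reaches $p(\Gamma)/2$. The members contained in $T$ have mass at least $p(\Gamma)/2\ge1/N$, and so do those containing $T$. In both cases $p_T>0$, so $T\in\mathcal X$. □

**Theorem 4.** *On every instance of type $(k,q)$, the joint relaxation closes at least $1/N(k,q)$ of the gap. So does the family of all valid inequalities of width at most $M_0=2^{(k+1)2^k}$.*

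*Proof.* Take a point of the joint relaxation and raise $y_i$ to one for $i\notin H$. This preserves its feasibility and its cost. By Lemmas 2 and 3 with $\theta=1/N$, the cost is at least $z^*/N+(1-1/N)z_{LP}$.

For the second claim, let $(y,f)\in\hat P$ have no extension to the joint relaxation. The probability vectors on $\mathcal X$ lie in a space of dimension less than $2^k$. By Helly's theorem, (9) and at most $2^k$ linear JWFC inequalities already have no solution $p$. By Farkas' lemma, a combination of these constraints eliminates $p$ and is violated by $(y,f)$. This combination is valid by Theorem 2.

In one linear JWFC inequality, the flow coefficients of customer $j$ are determined by whether $j\in K$ and by at most $k$ choices of arguments. This gives at most $2^{k+1}$ classes, so the combination has width at most $M_0$. Thus the inequalities of width at most $M_0$ imply the projection of the joint relaxation. □

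The theorem also has a consequence when all facilities have fixed costs. Choose any $k$ of them as $H$, and replace each other fixed cost $F_i$ by a surcharge $F_i/C_i$ per unit shipped. No point of $P$ becomes more expensive, and the minimum over $P$ is unchanged. The new optimum is the bound obtained from $P$ by branching completely on $H$. The joint relaxation for $H$ therefore recovers at least $1/N(k,k)$ of the improvement that this branching gives over $P$.

## 4. The worst-case study

In this section we prove that the guarantee cannot be improved by the classes of §2.2.

**Theorem 5.** *Let $k\ge2$, $q\ge1$ and $M\ge1$ be integers, and let $0<\varepsilon\le1$. There is an instance of type $(k,q)$, with unit demands, constant capacities, metric costs and $z^*>z_{LP}$, on which the following constraints together close at most $(1+\varepsilon)/N(k,q)$ of the gap:*

1. *constraints (9) and the JWFC inequalities for all $E\subseteq\mathcal X$;*
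2. *all split cuts;*
3. *all valid inequalities of height at most $M$ or of width at most $M$.*

The instance has $N$ distinguished optimal solutions, which all use the same costly arcs of an $N$-dimensional grid. Each solution needs these arcs in order to cross the layers of the grid in its own direction. An inequality of small height or width can enforce this on only a few layers per direction. Since layers in different directions overlap very little, about $1/N$ of the flow on the costly arcs satisfies it.

### 4.1. Description of the instances

Let $\Sigma$ be the family of the $s$-element subsets of $\{0,1,\dots,k\}$, so that $|\Sigma|=N\ge k+1\ge3$. Set

$$\nu=(2M+1)^2,\quad L=\lceil2N\nu/\varepsilon\rceil,\quad\Lambda=L^N,\quad W=12N^2L^{N+1},\quad B=2NW.$$

*The grid.* Let $V=\{0,\dots,L\}^\Sigma$ and $V_0=\{0,\dots,L-1\}^\Sigma$. Denote the unit vectors by $e_\tau$ and their sum by $\mathbf 1$. There are two kinds of arcs:

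- a *diagonal* arc $(v,v+\mathbf 1)$ for each $v\in V_0$;
- a *descending* arc $(v+e_\tau,v)$, of *direction* $\tau$, whenever both ends lie in $V$.

Fix an order of $\Sigma$. For $v\in V_0$, the cycle $Z_v$ takes the diagonal arc leaving $v$ and returns by one descending arc of each direction, in that order. These $\Lambda$ cycles are arc-disjoint.

For an arc flow $\varphi$, let $\partial\varphi(v)$ be the outflow minus the inflow at $v$. Let $\psi$ be one on the diagonal arcs and zero elsewhere. For $h=0,\dots,k$, let $\psi^h$ be $W$ on the descending arcs whose direction does not contain $h$, and zero elsewhere. For $\sigma\in\Sigma$, put

$$\varphi^\sigma=\psi+\sum_{h\in\sigma}\psi^h.$$

On a descending arc of direction $\tau$, this flow equals $W|\sigma\setminus\tau|$. It is zero if $\tau=\sigma$ and at least $W$ otherwise.

*Facilities and customers.* The facilities are the nodes of $V$ and $k+1$ *hubs* $0,\dots,k$. All have capacity $C=B|V|$. The hubs in $H=\{1,\dots,k\}$ have fixed cost $\Lambda C$, and all other fixed costs are zero. The customers are:

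- $j_v$ for each $v\in V$, with demand $C-sB-\partial\psi(v)$;
- $j_{hv}$ for each hub $h$ and each $v\in V$, with demand $B-\partial\psi^h(v)$.

All demands are positive integers, since $|\partial\psi^h(v)|\le NW$, $|\partial\psi(v)|\le1$ and $|V|\ge2^N>2s$. For each $h$, the customers $j_{hv}$ have total demand $C$. The overall demand is $(|V|+k+1-s)C$, so at most $s$ facilities can be closed. The instance thus has type $(k,q)$.

*Service costs.* The *regular* pairs are listed below. Every other pair has unit cost $2\Lambda$.

| Facility | Customer | Unit cost |
|---|---|---|
| hub $h\ge1$ | $j_{hv}$ | $0$ |
| hub $0$ | $j_{0v}$ | $\Lambda$ |
| node $v$ | $j_v$, and $j_{hv}$ for every hub $h$ | $0$ |
| node $v$ | $j_w$, with $(v,w)$ descending | $0$ |
| node $v$ | $j_w$, with $(v,w)$ diagonal | $1$ |

Unit demands and metric costs are obtained at the end of §4.2.

*The solutions $x^\sigma$.* For $\sigma\in\Sigma$, define $x^\sigma=(y^\sigma,f^\sigma)$ by closing exactly the hubs in $\sigma\setminus\{0\}$. Customer $j_{hv}$ is served by $h$ if $h\notin\sigma$, and by $v$ otherwise. For each arc $(v,w)$, node $v$ ships $\varphi^\sigma(v,w)$ to $j_w$. The remaining demand of $j_v$ is served by $v$, and amounts to at least

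$$C-sB-2-sNW\ge B(|V|-2s)\ge W.$$

The load of node $v$ is

$$\sum_{h\in\sigma}\big(B-\partial\psi^h(v)\big)+\big(C-sB-\partial\psi(v)\big)+\partial\varphi^\sigma(v)=C.$$

Hence $x^\sigma$ is feasible. Its cost is $z_0+\Lambda$, where $z_0=(k+1-s)\Lambda C$.

### 4.2. The gap, split cuts and JWFC inequalities

We define a vector $\xi$ with zero opening components. For every arc $(v,w)$ of every cycle $Z_u$, add one to the pair $(v,j_w)$ and subtract one from the pair $(v,j_v)$. The vector $\xi$ changes neither the loads nor the amounts received, and its cost is $\Lambda$. For nonempty $A\subseteq\Sigma$, let

$$x(A,\delta)=\frac1{|A|}\sum_{\sigma\in A}x^\sigma-\delta\xi.$$

This point costs $z_0+(1-\delta)\Lambda$.

If $|A|\ge2$ and $0\le\delta\le1$, then $x(A,\delta)\in\hat P$. Indeed, the average flow is one on each diagonal arc and at least $W/N\ge1$ on each descending arc, so nonnegativity is preserved. Constraints (3) are preserved because $\xi$ only involves facilities with $y_i=1$.

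**Lemma 4.** *The instance has $z_{LP}=z_0$ and $z^*=z_0+\Lambda$.*

*Proof.* Let $Q'$ be obtained from $Q$ by subtracting $\Lambda$ from the costs of hub $0$. Then $Q'\ge0$, and $Q'\ge\Lambda$ on the pairs that are not regular. The cost of a point of $P$ is

$$\Lambda\sum_{h=0}^kf(h,J)+\Lambda\sum_{h=1}^k\big(Cy_h-f(h,J)\big)+\sum_{i,j}Q'_{ij}f_{ij}.\tag{14}$$

The hubs must ship at least $(k+1-s)C$, so this is at least $z_0$. The point $x(\Sigma,1)$ attains that value.

The solutions $x^\sigma$ give $z^*\le z_0+\Lambda$. Suppose that the inequality is strict, and take an optimal solution with integral flows. By (14), it uses only regular pairs, the hubs ship exactly $(k+1-s)C$, and each hub in $H$ ships $0$ or $C$. Hub $0$ then also ships $0$ or $C$, and every node ships $C$.

The idle hubs form a set $\sigma\in\Sigma$, and the customers $j_{hv}$ are served as in $x^\sigma$. Consequently, the arc flow $\varphi(v,w)=f_{vj_w}$ satisfies $\partial\varphi=\partial\varphi^\sigma$.

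The quantity $-\sum_vv_\sigma\,\partial\varphi(v)$ is the flow on the diagonal arcs minus the flow on the descending arcs of direction $\sigma$. For $\varphi^\sigma$ it equals $\Lambda$. So $\varphi$ sends at least $\Lambda$ units along diagonal arcs, and (14) is at least $z_0+\Lambda$, a contradiction. □

From now on let

$$\delta=1-\frac{1+\varepsilon}N,\qquad\bar x=(\bar y,\bar f)=x(\Sigma,\delta).$$

By Lemma 4, a relaxation containing $\bar x$ closes at most $(1+\varepsilon)/N$ of the gap.

**Lemma 5.** *The point $\bar x$ satisfies all split cuts, and it extends to a solution of (9) and of all JWFC inequalities.*

*Proof.* For every partition of $\Sigma$ into nonempty sets $A$ and $A'$, we can write

$$\bar x=\frac{|A|}N\,x(A,\delta_A)+\frac{|A'|}N\,x(A',\delta_{A'})$$

with both points in $\hat P$. If both sets have at least two members, take $\delta_A=\delta_{A'}=\delta$. If, say, $|A|=1$, then $|A'|\ge2$, and we take $\delta_A=0$ and $\delta_{A'}=\delta N/(N-1)\le1$.

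Given a split disjunction, partition $\Sigma$ according to the side containing $y^\sigma$. The two points then lie on the respective sides. If one part is empty, $\bar x$ itself lies on one side. Hence $\bar x$ satisfies every split cut.

Next, set $p_{\sigma\setminus\{0\}}=1/N$ for $\sigma\in\Sigma$, and all other components of $p$ to zero. This satisfies (9). Given $E$, apply Theorem 2 to the decomposition with $A=\{\sigma:\sigma\setminus\{0\}\in E\}$. If $A$ is empty or equal to $\Sigma$, take both points equal to $\bar x$. □

Now replace every customer $j$ by $D_j$ copies of unit demand, with the same unit costs. Spreading flows evenly over the copies and merging the copies are linear maps that preserve $y$, the cost and membership in $\hat P$. Lemmas 4 and 5 therefore carry over, with $x^\sigma$, $\xi$ and $\bar x$ spread evenly.

Finally, add $2\Lambda$ to every service cost. This shifts the objective by a constant. All service costs now lie in $[2\Lambda,4\Lambda]$, so they are metric.

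### 4.3. Inequalities of bounded height or width

Both classes have dual certificates with few distinct values.

**Lemma 6.** *Let $\gamma f+\alpha y\ge\beta$ be valid, of height or width at most $M$, and let $(y,f)$ be a feasible solution with set of open facilities $O$. There are $\omega\in\mathbb R_+^O$ and $\pi\in\mathbb R^J$, with $\pi$ taking at most $2M+1$ values, such that $r_{ij}=\gamma_{ij}+\omega_i-\pi_j\ge0$ on $O\times J$ and*

$$\gamma f+\alpha y-\beta\ge\sum_{i\in O}\sum_{j\in J}r_{ij}f_{ij}.$$

*Proof.* Consider the transportation problem with facilities $O$ and costs $\gamma$. Its dual maximizes $\sum_jD_j\pi_j-\sum_{i\in O}C_i\omega_i$ subject to $r\ge0$ and $\omega\ge0$. By validity, the optimum is at least $\beta-\alpha y$. Together with (1) and (2), this gives the stated inequality for any optimal dual solution.

If $\gamma$ is integral, total unimodularity allows an integral choice. Since $C(O)\ge D(J)$, we may subtract $\min_i\omega_i$ from all dual variables and assume $\min_i\omega_i=0$. Optimality gives $\pi_j=\min_{i\in O}(\gamma_{ij}+\omega_i)$. For height at most $M$, this is an integer in $[-M,M]$. For width at most $M$, it depends only on the class of $j$. □

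**Lemma 7.** *In the instance with unit demands, $\bar x$ satisfies every valid inequality of height or width at most $M$.*

*Proof.* Apply Lemma 6 to each $x^\sigma$, obtaining $\pi^\sigma$ and $r^\sigma$. Then

$$N(\gamma\bar f+\alpha\bar y-\beta)\ge\sum_\sigma r^\sigma f^\sigma-N\delta\,\gamma\xi.\tag{15}$$

*Step 1: reduction to the grid.* Select one copy of each $j_w$ uniformly at random. Write $\gamma_{vw}$, $r^\sigma_{vw}$ and $\pi^\sigma_w$ for the values that refer to node $v$ and to the selected copy of $j_w$. Let $f^\sigma_{vw}$ be the total flow from $v$ to all copies of $j_w$. For an arc $(v,w)$, put $c(v,w)=\gamma_{vw}-\gamma_{vv}$.

Discard from (15) the nonnegative terms that involve copies of the customers $j_{hv}$. What remains of the right-hand side is the expectation of

$$\Delta=\sum_\sigma\sum_{v,w\in V}r^\sigma_{vw}f^\sigma_{vw}-N\delta\sum_{v\in V_0}c(Z_v).$$

We show that $\Delta\ge0$ for every selection.

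Let $\eta$ be the largest of the numbers $r^\sigma_{vv}$, and of the numbers $r^\sigma_{vw}$ with $(v,w)$ descending in a direction other than $\sigma$, over all $\sigma$. On each such pair $f^\sigma\ge W$. Hence

$$\Delta\ge W\eta+\sum_{v\in V_0}\Big[\sum_\sigma r^\sigma_{v,v+\mathbf 1}-N\delta\,c(Z_v)\Big].\tag{16}$$

Define arc lengths

$$\rho^\sigma(v,w)=c(v,w)+\pi^\sigma_v-\pi^\sigma_w=r^\sigma_{vw}-r^\sigma_{vv}.$$

Every arc satisfies $-\eta\le\rho^\sigma(v,w)\le r^\sigma_{vw}$. In particular, $|\rho^\sigma|\le\eta$ on descending arcs whose direction is not $\sigma$.

*Step 2: only a few layers matter.* We claim that for each $\sigma$ there is a function $a_\sigma:\{0,\dots,L-1\}\to\mathbb R_+$, nonzero at no more than $\nu$ points, such that every descending arc of direction $\sigma$ satisfies

$$\big|\rho^\sigma(v+e_\sigma,v)-a_\sigma(v_\sigma)\big|\le6NL\eta.\tag{17}$$

We start on the axis. Choose $\tau\ne\sigma$ and let $G(t)=\pi^\sigma_{te_\sigma}-\pi^\tau_{te_\sigma}$ for $0\le t\le L$. This function takes at most $\nu$ values. On the arc $((t+1)e_\sigma,te_\sigma)$ we have

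$$G(t+1)-G(t)=\rho^\sigma-\rho^\tau.$$

The increment is therefore within $\eta$ of $\rho^\sigma$, and it is at least $-2\eta$.

Call $t$ a *record* if $G(t+1)>G(t')$ for all $t'\le t$. There are fewer than $\nu$ records. Set $a_\sigma(t)=G(t+1)-G(t)$ at records, and $a_\sigma(t)=0$ elsewhere. If $t$ is not a record, then for some $t'\le t$,

$$G(t+1)\le G(t')\le G(t)+2L\eta.$$

So on the axis the left-hand side of (17) is at most $(2L+1)\eta\le6L\eta$.

To leave the axis, consider a unit square with directions $\sigma$ and $\tau$, where $\tau\ne\sigma$ is now arbitrary. It has two directed paths from its top corner to its bottom corner. The difference between their lengths is the same for all the functions $\rho^{\sigma'}$, because the potentials cancel.

Since $N\ge3$, we can take $\sigma'\notin\{\sigma,\tau\}$, which shows that this difference is at most $4\eta$ in absolute value. Under $\rho^\sigma$, the two arcs of direction $\tau$ contribute at most $2\eta$. Hence the values of $\rho^\sigma$ on the two arcs of direction $\sigma$ differ by at most $6\eta$.

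At most $(N-1)L$ such squares connect any arc of direction $\sigma$ to the axis arc in its layer. This proves (17).

*Step 3: summing over the cycles.* For $v\in V_0$ and every $\sigma$, we have $c(Z_v)=\rho^\sigma(Z_v)$. The cycle consists of its diagonal arc, one arc of direction $\sigma$ in layer $v_\sigma$, and $N-1$ arcs with $|\rho^\sigma|\le\eta$. Put $\kappa=7NL\eta$. By (17) and the two bounds on the length of the diagonal arc,

$$c(Z_v)\ge a_\sigma(v_\sigma)-\kappa,\qquad r^\sigma_{v,v+\mathbf 1}\ge c(Z_v)-a_\sigma(v_\sigma)-\kappa.$$

Substitute these in (16), using $N(1-\delta)=1+\varepsilon\le2$. We obtain

$$\Delta\ge\big(W\eta-(N+2)L^N\kappa\big)+\sum_{v\in V_0}\Big[(1+\varepsilon)\max_\sigma a_\sigma(v_\sigma)-\sum_\sigma a_\sigma(v_\sigma)\Big].$$

The first term is nonnegative, because $7(N+2)\le12N$ for $N\ge3$.

For the second term, observe that

$$\max_\sigma a_\sigma(v_\sigma)\ge\sum_\sigma a_\sigma(v_\sigma)\,\mathbb 1\big[a_\tau(v_\tau)=0\text{ for all }\tau\ne\sigma\big].$$

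For $v$ uniform in $V_0$, each indicator is independent of the corresponding coordinate $v_\sigma$. It equals one with probability at least $1-N\nu/L\ge1-\varepsilon/2$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$, the second term is nonnegative too. □

Lemmas 4, 5 and 7 prove Theorem 5.

### 4.4. Comparison with the lower bound

Combining Theorems 4 and 5, and letting $\varepsilon$ tend to zero, gives the exact worst case.

**Theorem 6.** *Let $k\ge2$, $q\ge1$ and $M\ge1$. For each relaxation below, the infimum of the share closed over the instances of type $(k,q)$ with $z^*>z_{LP}$ is*

$$\binom{k+1}{\min\{q,\lceil k/2\rceil\}}^{-1}.$$

1. *The joint relaxation.*
2. *The joint relaxation with all split cuts and all valid inequalities of height or width at most $M$.*
3. *The relaxation $\hat P$ with all valid inequalities of width at most $M$, provided that $M\ge2^{(k+1)2^k}$.*

*The infimum is unchanged if one requires unit demands, constant capacities and metric costs.*

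For fixed $k$ and $\varepsilon$, our instances have $m=O(M^{2N})$ facilities. The upper bound therefore persists when $M$ grows as a small power of $m$. For example, there are instances with two fixed costs on which closing more than 34% of the gap requires an inequality of width $\Omega(m^{1/6})$. If the flow coefficients of that inequality are written as integers, the largest has absolute value $\Omega(m^{1/6})$.

## 5. Conclusions

We studied the share of the gap that inequalities separated by minimum cuts are certain to close when $k$ facilities have a fixed cost. The Weak Flow Cover inequalities settle the case $k=1$. For $k\ge2$, their joint extension guarantees $1/\binom{k+1}{\lceil k/2\rceil}$, and more when few facilities can be closed together. Rank-one split cuts and inequalities of any fixed height or width do not improve this worst case.

These results concern the strength of inequalities, since instances with fixed $k$ are easily solved by enumeration. The guarantee decreases exponentially with $k$, so it does not account for the much larger shares observed on random Euclidean instances. Whether a better guarantee holds for distances in the plane remains open.

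## References

Aardal, K., 1998. Capacitated facility location: separation algorithms and computational experience. Mathematical Programming 81, 149–175.

Aardal, K., Pochet, Y., Wolsey, L.A., 1995. Capacitated facility location: valid inequalities and facets. Mathematics of Operations Research 20, 562–582.

An, H.-C., Singh, M., Svensson, O., 2017. LP-based algorithms for capacitated facility location. SIAM Journal on Computing 46, 272–306.

Avella, P., Boccia, M., Mattia, S., Rossi, F., 2021. Weak flow cover inequalities for the capacitated facility location problem. European Journal of Operational Research 289, 485–494.

Balas, E., Ceria, S., Cornuéjols, G., 1993. A lift-and-project cutting plane algorithm for mixed 0–1 programs. Mathematical Programming 58, 295–324.

Basu, A., Bonami, P., Cornuéjols, G., Margot, F., 2011. On the relative strength of split, triangle and quadrilateral cuts. Mathematical Programming 126, 281–314.

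Bonami, P., 2012. On optimizing over lift-and-project closures. Mathematical Programming Computation 4, 151–179.

de Bruijn, N.G., van Ebbenhorst Tengbergen, C., Kruyswijk, D., 1951. On the set of divisors of a number. Nieuw Archief voor Wiskunde (2) 23, 191–193.

Chen, Y., Tan, Z., 2023. On $(1+\varepsilon)$-approximate flow sparsifiers. arXiv:2310.07857.

De Loera, J.A., Onn, S., 2006. All linear and integer programs are slim 3-way transportation programs. SIAM Journal on Optimization 17, 806–821.

Faenza, Y., Malinović, I., Mastrolilli, M., Svensson, O., 2018. On bounded pitch inequalities for the min-knapsack polytope. arXiv:1801.08850.

Goemans, M.X., 1995. Worst-case comparison of valid inequalities for the TSP. Mathematical Programming 69, 335–349.

Hoffman, A.J., 1960. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. Proceedings of Symposia in Applied Mathematics 10, 113–127.

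Kolliopoulos, S.G., Moysoglou, Y., 2016. Integrality gaps for strengthened linear relaxations of capacitated facility location. Mathematical Programming 158, 99–141.

Leung, J.M.Y., Magnanti, T.L., 1989. Valid inequalities and facets of the capacitated plant location problem. Mathematical Programming 44, 271–291.

Saks, M., Samorodnitsky, A., Zosin, L., 2004. A lower bound on the integrality gap for minimum multicut in directed networks. Combinatorica 24, 525–530.

Sherali, H.D., Adams, W.P., 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM Journal on Discrete Mathematics 3, 411–430.
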